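\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TV}{d_{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\textbf{Von Mises Approximation of Brownian Motion on $U(n)$:\\ Local Equilibrium and Sharp Thresholds in Total Variation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare Brownian motion on the unitary group $U(n)$, whose law for $n=1$ is the wrapped normal, with distributions of von Mises type. For every $n$, every starting point and every $t\ge8$, we prove that the joint law of all the eigenvalues is within $Ce^{-t/13}$, in total variation, of that of an explicit distribution with density proportional to $\exp\tr f_t(U)$. The constant $C$ is absolute, although on this time scale the motion started at the identity stays far from Haar measure until about $2\log n$. For this start and each fixed $k$, we then find the distance to the family of densities proportional to $\exp(\sum_{j\le k}\kappa_j\re\tr U^j)$. As $n\to\infty$ it equals $\erf(\gamma\,nt^ke^{-(k+1)t/2})+o(1)$ uniformly in $t$, with one explicit constant $\gamma$ for small times and another for large times.
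\end{abstract}

\section{Introduction}

Stein's method \cite{stein} compares two probability distributions by comparing operators that characterise them. It is most useful when one of the two has an explicit density and the other is known only through the mechanism that generates it. Directional statistics has a basic pair of this kind, because the normal distribution has two analogues on the circle:
\begin{enumerate}
\item the wrapped normal distribution, which is the law of Brownian motion and arises from the accumulation of small errors;
\item the von Mises distribution, with density proportional to $e^{\kappa\cos\theta}$, which forms an exponential family and is the one used for inference.
\end{enumerate}
It is customary to replace either by the other. In this paper we determine when the replacement is legitimate if the circle $U(1)$ is replaced by the group $U(n)$ with $n$ large. To do so we describe the law of Brownian motion, in total variation, long before it has mixed.

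\subsection{Motivation and Background}

The numerical agreement of the two families on the sphere and the circle was observed by Roberts and Ursell \cite{ru} and Stephens \cite{stephens}, and Kent \cite{kent} studied the limit of large concentration. Lewis \cite{lewis} approached the comparison on $\mathbb S^1$ through Stein operators and asked how large $\kappa$ has to be for the approximation to be good. The Wasserstein bound obtained there is at least $2\pi$, so it does not decide the question. For spheres of large dimension $d$, Miele and Bogunovic \cite{mb} found the asymptotic relative entropy between the two laws when the mean cosine is of order $d^{-1/2}$. All of these are problems about a single angle.

On $U(n)$ there are $n$ interacting angles. The isotropic matrix von Mises (or matrix Fisher) density is proportional to $e^{\kappa\re\tr U}$. It is also the one-plaquette Wilson action of Gross and Witten \cite{gw}. By analogy with the generalised von Mises distributions on the circle \cite{gj}, we write $VM(\kappa)$, for $\kappa\in\R^k$, for the distribution with density proportional to
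\[ \exp\Big(\sum_{j=1}^k\kappa_j\re\tr U^j\Big). \]

Much is known about particular statistics of Brownian motion on $U(n)$ started at the identity. This includes the limiting spectrum \cite{biane}, its fluctuations \cite{lm}, its edge \cite{cdk} and the rigidity of the eigenvalues \cite{al}. Dyson \cite{dyson} predicted that the eigenvalues of a matrix Brownian motion reach a local equilibrium long before the global one. For Hermitian matrices this has been proved in the sense of local statistics, and at much shorter times than ours \cite{esy,beyy}. Such results do not control arbitrary events depending on the whole spectrum. In total variation, M\'eliot \cite{meliot} proved cutoff for the convergence to Haar measure on the classical simple groups. For $SU(n)$ it takes place at time $2\log n$. Our concern is the form of the law at earlier times.

\subsection{Main Results}

Let $(U_t)$ be Brownian motion on $U(n)$ started at a fixed matrix $U_0$, normalised so that $\E[U_t]=e^{-t/2}U_0$. Let $P_t$ be the conjugation invariant distribution whose eigenvalues have the same law as those of $U_t$. If $U_0=I$, this is the law of $U_t$ itself. Define $m_k(t)$, $k\ge1$, by the triangular system
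\begin{equation}\label{eq:ode}
\dot m_k=-\frac k2\Big(m_k+\sum_{j=1}^{k-1}m_jm_{k-j}\Big),\qquad m_k(0)=\frac1n\tr U_0^k .
\end{equation}
These are the moment equations of free unitary Brownian motion \cite{biane}, and they are solved explicitly in Lemma \ref{lem:flow}. For $t\ge8$, let $Q_t$ be the distribution with density proportional to
\[ \exp\Big(2n\re\sum_{k\ge1}\frac{\overline{m_k(t)}}{k}\tr U^k\Big). \]
Our first result says that Brownian motion reaches this local equilibrium in a time that does not depend on the dimension or the starting point.

\medskip\noindent\textbf{Theorem \ref{thm:main}.}
\textit{There is an absolute constant $C$ such that, for all $n\ge1$, $U_0\in U(n)$ and $t\ge8$,
\[ \TV(P_t,Q_t)\le Ce^{-t/13}. \]}

The second result gives the error of the best von Mises approximation of each order, at all times.

\medskip\noindent\textbf{Theorem \ref{thm:cascade}.}
\textit{Let $U_0=I$ and fix $k\ge1$. As $n\to\infty$,
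\[ \sup_{t>0}\Big|\inf_{\kappa\in\R^k}\TV\big(P_t,VM(\kappa)\big)-\erf\big(\gamma_k(t)\,nt^ke^{-(k+1)t/2}\big)\Big|\longrightarrow0, \]
where
\begin{equation}\label{eq:gamma}
\gamma_k(t)=\frac{1}{2(k+1)^{3/2}\binom{2k+2}{k+1}}\quad(t\le1),\qquad
\gamma_k(t)=\frac{(k+1)^{k-3/2}}{2\,k!}\quad(t>1).
\end{equation}}

The dividing point $t=1$ is arbitrary, since the distance tends to $1$ at every fixed time. The family of order $k$ ceases to fit at times of order $n^{-1/k}$, and it fits again after a cutoff at
\[ t=\frac{2}{k+1}\big(\log n+k\log\log n\big)+O(1). \]
There are thus two infinite sequences of transitions, reminiscent of the sequence found for Wishart matrices by Ch\'etelat and Wells \cite{cw}. The case $k=1$ answers the question of \cite{lewis} for $U(n)$ with $n$ large.

\medskip\noindent\textbf{Corollary \ref{cor:kappa}.}
\textit{Let $U_0=I$, $\kappa_n>0$ and $\omega_n=\min\{n^2/\kappa_n,\ \kappa_n^2(\log n)/n\}$. Then $\inf_{t>0}\TV(P_t,VM(\kappa_n))$ tends to $0$ if $\omega_n\to0$, and to $1$ if $\omega_n\to\infty$.}
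\medskip

Theorem \ref{thm:main} rests on two facts. First, when the heat operator is applied to the density of $Q_t$, the terms of orders $n^2$ and $n$ cancel exactly (Proposition \ref{prop:identity}). Second, two eigenvalue processes driven by the same noise, with equal determinants and comparable low Fourier modes, come within bounded distance in bounded time (Lemma \ref{lem:dissipation}), although the diameter of the group is of order $n$. Comparison with a moving Gibbs measure goes back to Yau \cite{yau}. The coupling by common noise, and the parabolic equation that it produces, were used by Bourgade, Erd\H{o}s, Yau and Yin \cite{beyy}.

\medskip
\textbf{Notation and conventions.} We give $U(n)$ the bi-invariant metric $\langle X,Y\rangle=n\tr(X^*Y)$, with Laplacian $\Delta$. Brownian motion has generator $\Delta/2$ and semigroup $S_t$. It solves $dU=iU\,dH-\frac12U\,dt$, where $H$ is a Hermitian Brownian motion with $\E|H_{jl}(t)|^2=t/n$. We write $\Gamma(F,G)=\langle\nabla F,\nabla G\rangle$, extended bilinearly to complex functions. Densities and integrals on $U(n)$ refer to the Haar probability measure, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. For conjugation invariant laws this equals the distance between the laws of the eigenvalues. For $k\in\mathbb Z$ we put
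\[ p_k=\tr U^k,\qquad \delta_k=p_k-nm_k(t),\qquad\text{where } m_0=1,\quad m_{-k}=\overline{m_k}. \]
The constants $c,C>0$ may change from line to line. They are absolute until the end of Section \ref{sec:main}.

\section{The Stein Operator on $U(n)$}

In this section we record how the Stein operator acts on traces, and we show that the traces of Brownian motion follow \eqref{eq:ode}.

\subsection{The Canonical Operator}

\begin{definition}
The Stein operator of the distribution with smooth density proportional to $e^\Phi$ is $\T G=\Delta G+\Gamma(\Phi,G)$.
\end{definition}
Integration by parts under this distribution gives
\begin{equation}\label{eq:ibp}
\E[F\,\T G]=-\E[\Gamma(F,G)].
\end{equation}
An orthonormal basis $(X_a)$ of the Lie algebra satisfies $\sum_aX_aMX_a=-n^{-1}(\tr M)I$ and $\sum_a\tr(X_aM)\tr(X_aN)=-n^{-1}\tr(MN)$. These yield the standard formulae
\begin{equation}\label{eq:traces}
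\Delta p_k=-kp_k-\frac kn\sum_{j=1}^{k-1}p_jp_{k-j}\quad(k\ge1),\qquad
\Gamma(p_j,p_l)=-\frac{jl}{n}p_{j+l}\quad(j,l\in\mathbb Z).
\end{equation}
In particular $|\nabla p_k|=|k|$.

\begin{example}
Let $\Phi=\sum_{j\ge1}\kappa_j\re p_j$, where the real coefficients $\kappa_j$ decay geometrically or vanish eventually. For $r\ge1$,
\begin{equation}\label{eq:steinvm}
\T p_r=-r\Big(p_r+\frac1n\sum_{j=1}^{r-1}p_jp_{r-j}+\frac1{2n}\sum_{j\ge1}j\kappa_j(p_{r+j}-p_{r-j})\Big).
\end{equation}
\end{example}

We shall use twice the principle that approximate eigenfunctions of a Stein operator are approximately normal. Quantitative forms for random matrices are given in \cite{ds,llw}.

\begin{lemma}\label{lem:stein}
Let $Z=(Z_1,\dots,Z_N)$ be real smooth statistics, depending on $n$ and bounded in $L^2$. Suppose that \eqref{eq:ibp} holds up to $o(1)$ for $G=Z_r$ and $F=e^{i\langle a,Z\rangle}$, for each $a\in\R^N$. If $\T Z_r+rZ_r\to0$ and $\Gamma(Z_r,Z_s)\to r\mathbf 1_{r=s}$ in $L^1$, then $Z$ converges in law to a standard normal vector.
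\end{lemma}
\begin{proof}
The hypotheses and the chain rule give $\E[Z_rF]=ia_r\E[F]+o(1)$. The characteristic function $\varphi$ of any subsequential limit therefore satisfies $\partial_r\varphi=-a_r\varphi$ for each $r$.
\end{proof}

\subsection{The Moment Flow}

For $|w|<1$ let $\psi_U(w)=n^{-1}\sum_{k\ge1}p_k(U)w^k$. Then $1+2\psi_U(w)$ is the average of $(1+w\lambda)/(1-w\lambda)$ over the eigenvalues $\lambda$ of $U$, so
\begin{equation}\label{eq:herglotz}
\re\big(\tfrac12+\psi_U(w)\big)\ge\frac{1-|w|}{2(1+|w|)}\ge\max\{0,\tfrac12-|w|\}.
\end{equation}
We write $[w^k]$ for the coefficient of $w^k$.

\begin{lemma}\label{lem:flow}
The solution of \eqref{eq:ode} is
\begin{equation}\label{eq:lagrange}
m_k(t)=[w^k]\,g_{k,t}(\psi_{U_0}(w)),\qquad g_{k,t}(\zeta)=\int_0^\zeta e^{-kt(1/2+v)}\,dv .
\end{equation}
For $t>1$ we have $|m_k(t)|\le(te^{1-t/2})^k/(kt)$. In particular $\sum_{k\ge1}|m_k(t)|\le\frac14$ for $t\ge8$.
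\end{lemma}
\begin{proof}
The formal series $\psi(t,z)=\sum_{k\ge1}m_k(t)z^k$ solves $\partial_t\psi+(\frac12+\psi)z\partial_z\psi=0$. Hence
\begin{equation}\label{eq:char}
\psi\big(t,\,we^{t(1/2+\psi_{U_0}(w))}\big)=\psi_{U_0}(w).
\end{equation}
Lagrange inversion gives $m_k=k^{-1}[w^{k-1}]\,\psi_{U_0}'e^{-kt(1/2+\psi_{U_0})}$, which is \eqref{eq:lagrange}. For $t>0$ this equals $-(kt)^{-1}[w^k]e^{-kt(1/2+\psi_{U_0})}$. Cauchy's estimate on $|w|=1/t$ and \eqref{eq:herglotz} give the bound. Finally, $te^{1-t/2}<\frac12$ for $t\ge8$.
\end{proof}

The next proof follows the process along the characteristics, as is done in \cite{al}. For $U_0=I$ a polynomial bound on the mean of $\delta_k$ is proved in \cite{cdk}.

\begin{lemma}\label{lem:fluct}
For all $n$, $U_0$, $t\ge0$ and $k\ge1$, we have $\E|p_k(U_t)-nm_k(t)|\le C(1+t)^2k^5$.
\end{lemma}
\begin{proof}
Put $N(s,U)=n[w^k]g_{k,t-s}(\psi_U(w))$. By Lemma \ref{lem:flow}, $N/n$ is the $k$th coordinate of the flow \eqref{eq:ode}, run for time $t-s$ from $(p_j(U)/n)_{j\ge1}$. Thus $N(0,U_0)=nm_k(t)$ and $N(t,U)=p_k(U)$. By \eqref{eq:traces}, the drift of $(p_j(U_s)/n)_j$ is exactly the vector field of \eqref{eq:ode}. The first order terms in the chain rule therefore cancel the time derivative, leaving
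\[ (\partial_s+\tfrac12\Delta)N=\frac n2[w^k]\,g_{k,t-s}''(\psi_U(w))\,\Gamma(\psi_U(w),\psi_U(w)). \]
On the circle $|w|=k/(k+1)$ we have $|w|^{-k}\le e$ and $|\nabla\psi_U(w)|\le n^{-1}\sum_jj|w|^j\le2k^2/n$. By \eqref{eq:herglotz}, we also have $|g'_{k,t-s}(\psi_U)|\le1$ and $|g''_{k,t-s}(\psi_U)|\le kt$ there. Hence $|\nabla N|\le2ek^2$ and $|(\partial_s+\frac12\Delta)N|\le2ek^5t/n$. It\^o's formula bounds the expectation by $2ek^2\sqrt t+2ek^5t^2/n$.
\end{proof}

\section{The Local Equilibrium Distribution}

We now show that $Q_t$ solves the heat equation up to an error that is bounded independently of $n$.

\begin{definition}
For $t\ge8$ put
\[ \Phi_t=2n\re\sum_{k\ge1}\frac{\overline{m_k}\,p_k}{k},\qquad q_t=\exp\Big(\Phi_t-n^2\sum_{k\ge1}\frac{|m_k|^2}{k}\Big). \]
Then $Q_t$ has density $q_t/\int q_t$.
\end{definition}
By Lemma \ref{lem:flow} these series converge geometrically, and they may be differentiated term by term.

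\begin{proposition}\label{prop:identity}
For $t\ge8$ we have $(\partial_t-\frac12\Delta)q_t=R_tq_t$, where
\[ R_t=\re\sum_{j,l\ge1}\overline{m_{j+l}}\,\delta_j\delta_l . \]
\end{proposition}
\begin{proof}
The left side is $q_t$ times the sum of the following three expressions, which we compute from \eqref{eq:ode} and \eqref{eq:traces}. All indices run over the positive integers.
\begin{align*}
\partial_t\log q_t&=-n\re\sum_k\overline{m_k}\,\delta_k-n\re\sum_{j,l}\overline{m_j}\,\overline{m_l}\,\delta_{j+l},\\
-\tfrac12\Delta\Phi_t&=n\re\sum_k\overline{m_k}\,p_k+\re\sum_{j,l}\overline{m_{j+l}}\,p_jp_l,\\
-\tfrac12\Gamma(\Phi_t,\Phi_t)&=-n^2\sum_k|m_k|^2+n\re\sum_{j,l}\overline{m_j}\,\overline{m_l}\,p_{j+l}-2n\re\sum_{j,l}\overline{m_{j+l}}\,m_lp_j .
\end{align*}
The three single sums cancel. The two sums containing $\overline{m_j}\,\overline{m_l}$ add up to
\[ n^2\re\sum_{j,l}\overline{m_j}\,\overline{m_l}\,m_{j+l}=n^2\re\sum_{j,l}\overline{m_{j+l}}\,m_jm_l . \]
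The total is $\re\sum_{j,l}\overline{m_{j+l}}\,(p_jp_l-2nm_lp_j+n^2m_jm_l)$, which equals $R_t$ by symmetry in $j$ and $l$.
\end{proof}

To bound $R_t$ we use a classical inequality of Szeg\H{o}. For geometrically decaying complex $(c_k)$ and every $n$,
\[ \int\exp\Big(2\re\sum_{k\ge1}\overline{c_k}\,p_k\Big)\le\exp\Big(\sum_{k\ge1}k|c_k|^2\Big). \]
The left side is a Toeplitz determinant which is nondecreasing in $n$, and its limit is the right side by the strong Szeg\H{o} theorem \cite[Section 2.1 and Chapter 6]{simon}. Replacing $c_k$ by $c_k+nm_k/k$ gives
\begin{equation}\label{eq:szego}
\int\exp\Big(2\re\sum_{k\ge1}\overline{c_k}\,\delta_k\Big)q_t\le\exp\Big(\sum_{k\ge1}k|c_k|^2\Big).
\end{equation}
Take $c=0$, and then a single nonzero coefficient $c_k\in\{\pm k^{-1/2},\pm ik^{-1/2}\}$. Since $\cosh 2x\ge2x^2$, we obtain
\begin{equation}\label{eq:second}
\int q_t\le1,\qquad\int|\delta_k|^2q_t\le ek .
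\end{equation}

\begin{corollary}\label{cor:duhamel}
For $8\le s\le t$ we have $1-\int q_s\le Cse^{-s}$ and $\TV(Q_sS_{t-s},Q_t)\le Cse^{-s}$.
\end{corollary}
\begin{proof}
By \eqref{eq:second} and Lemma \ref{lem:flow}, $\int|R_r|q_r\le e\sum_{k\ge2}k^2|m_k(r)|\le Cre^{-r}$. Proposition \ref{prop:identity} gives
\[ q_t-S_{t-s}q_s=\int_s^tS_{t-r}(R_rq_r)\,dr, \]
so $\|q_t-S_{t-s}q_s\|_1\le Cse^{-s}$. For fixed $n$ we have $q_t\to1$ uniformly as $t\to\infty$, which proves the first claim. Normalising $q_s$ and $q_t$ therefore changes them by at most $Cse^{-s}$ in $L^1$, which proves the second.
\end{proof}

\begin{lemma}\label{lem:cltlarge}
Let $U_0=I$, $n\to\infty$ and $t=t_n\to\infty$. Under $Q_t$, any fixed finite collection of the statistics $Z_r=\sqrt{2/r}\,\re\delta_r$, $r\ge1$, converges in law to independent standard normal variables.
\end{lemma}
\begin{proof}
Here the $m_j$ are real and $\sum_jj|m_j|\to0$. By \eqref{eq:second} and Corollary \ref{cor:duhamel}, $\E|\delta_j|^2\le C|j|$ for large $t$. Substitute $\kappa_j=2nm_j/j$ and $p_j=nm_j+\delta_j$ in \eqref{eq:steinvm}. The constant terms cancel, because
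\[ \sum_{j\ge1}m_jm_{r-j}=\sum_{j=1}^{r-1}m_jm_{r-j}+m_r+\sum_{j\ge1}m_jm_{r+j}. \]
Every other term except $-r\delta_r$ carries a factor $m_j$ or $1/n$, so $\T Z_r+rZ_r\to0$ in $L^1$. By \eqref{eq:traces}, $\Gamma(Z_r,Z_s)=\sqrt{rs}\,\re(p_{r-s}-p_{r+s})/n\to r\mathbf 1_{r=s}$ in $L^1$. Lemma \ref{lem:stein} applies.
\end{proof}

\section{Bounding of the Total Variation Distance}

The eigenangles of Brownian motion can be lifted to the convex set
\[ \mathcal A=\{\theta\in\R^n:\theta_1<\dots<\theta_n<\theta_1+2\pi\}. \]
There they solve Dyson's equation
\begin{equation}\label{eq:dyson}
d\theta_j=\frac{dB_j}{\sqrt n}+\frac1{2n}\sum_{l\ne j}\cot\frac{\theta_j-\theta_l}{2}\,dt,
\end{equation}
with independent standard Brownian motions $B_j$. From any point of $\overline{\mathcal A}$ this equation has a unique strong solution, which lies in $\mathcal A$ at all positive times \cite{dyson,cl}. We write $p_k(\theta)=\sum_je^{ik\theta_j}$.

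\subsection{Main Theorem}\label{sec:main}

Let $x$ and $y$ be solutions of \eqref{eq:dyson} in $\mathcal A$ driven by the same Brownian motions. Put $u=x-y$ and $D=n|u|^2$. Then $\sum_ju_j$ is constant in time, and $\dot D=-\mathcal E(x,y)$, where
\begin{equation}\label{eq:dissipation}
\mathcal E(x,y)=\frac14\sum_{j\ne l}(u_j-u_l)^2\int_0^1\frac{da}{\sin^2\frac12\big(y_j-y_l+a(u_j-u_l)\big)} .
\end{equation}
If $\sum_ju_j=0$, bounding the sine by $1$ gives $\mathcal E\ge D/2$. Since $D$ can be of order $n^2$, this bound alone would require a time of order $\log n$. The next lemma gives a superlinear bound when the Fourier modes are controlled.

\begin{lemma}\label{lem:dissipation}
There is an absolute constant $C_0$ with the following property. Let $A\ge1$ and let $(m_k)$ satisfy $\sum_{k\ge1}|m_k|\le\frac14$. Let $x,y\in\mathcal A$ satisfy $\sum_jx_j=\sum_jy_j$ and
\[ |p_k(x)-nm_k|\le Ak^7,\qquad|p_k(y)-nm_k|\le Ak^7\qquad(k\ge1). \]
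If $\rho:=D/A^2\ge C_0$, then $\mathcal E(x,y)\ge\rho^{1/50}D/64$.
\end{lemma}
\begin{proof}
We first bound $\|u\|_\infty$. Since $|u_j-u_l|<2\pi$ and $\sum_ju_j=0$, we have $D\le4\pi^2n^2$. Thus $A/n\le2\pi\rho^{-1/2}\le1$ if $C_0$ is large.

Let $\nu$ be the probability measure on the circle with density $(2\pi)^{-1}\sum_{k\in\mathbb Z}m_ke^{-ik\theta}$. This density lies between $1/(4\pi)$ and $3/(4\pi)$. For $0<\eta\le1$, the indicator of any arc lies between two smooth functions whose difference has integral at most $C\eta$ and whose $k$th Fourier coefficients are at most $C(\eta|k|)^{-9}$. Hence the empirical measures of $x$ and $y$ differ from $\nu$ on every arc by at most $C\eta+CA\eta^{-9}/n$. For $\eta=(A/n)^{1/10}$ this is at most $\varepsilon:=C\rho^{-1/20}$.

Let $F$ be a primitive on $\R$ of the density of $\nu$. For $j<l$, both $F(x_l)-F(x_j)$ and $F(y_l)-F(y_j)$ are within $\varepsilon$ of $(l-j)/n$. So the numbers $F(x_j)-F(y_j)$ differ from each other by at most $2\varepsilon$. They are neither all positive nor all negative, since $\sum_ju_j=0$. Therefore $\|u\|_\infty\le8\pi\varepsilon$.

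Put $K=\lceil\rho^{1/50}\rceil$. If $C_0$ is large, these estimates imply
\begin{equation}\label{eq:K}
\|u\|_\infty\le\frac1{4K^2},\qquad2AK^8\le\frac n4,\qquad16A^2K^{13}\le\frac D{16}.
\end{equation}
Consider the Fej\'er kernel
\[ \mathcal F(\theta)=\frac{\sin^2(K\theta/2)}{K\sin^2(\theta/2)}=\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)e^{ik\theta}. \]
It satisfies $K\mathcal F(\theta)\le\min\{K^2,\sin^{-2}(\theta/2)\}$. The sine in \eqref{eq:dissipation} has modulus at most $|\sin\frac12(y_j-y_l)|+1/K$, so the integrand is at least $K\mathcal F(y_j-y_l)/4$. With $\hat u_k=\sum_ju_je^{iky_j}$, this gives
\begin{equation}\label{eq:fejer}
\mathcal E\ge\frac K{16}\sum_{j,l}(u_j-u_l)^2\mathcal F(y_j-y_l)
\ge\frac K8\Big(\sum_ju_j^2\sum_l\mathcal F(y_j-y_l)-\sum_{|k|<K}|\hat u_k|^2\Big).
\end{equation}
For the first term, \eqref{eq:K} yields
\[ \sum_l\mathcal F(y_j-y_l)\ge n-2\sum_{k=1}^{K-1}|p_k(y)|\ge\frac n2-2AK^8\ge\frac n4 . \]
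For the second, we have $\hat u_0=0$ and $|p_k(x)-p_k(y)-ik\hat u_k|\le k^2|u|^2/2$. Thus $|\hat u_k|\le2AK^6+K|u|^2/2$ for $|k|<K$. Since $|u|^4\le\|u\|_\infty^2D$,
\[ \sum_{|k|<K}|\hat u_k|^2\le16A^2K^{13}+K^3\|u\|_\infty^2D\le\frac D8 . \]
Substituting in \eqref{eq:fejer} gives $\mathcal E\ge\frac K8(\frac D4-\frac D8)=KD/64$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge1$, $U_0\in U(n)$ and $t\ge8$,
\[ \TV(P_t,Q_t)\le Ce^{-t/13}. \]
\end{theorem}
\begin{proof}
We may assume $t\ge48$. Put $s=t/6$ and $A=e^{s/2}$. We couple two eigenvalue processes $x$ and $y$ whose laws at times $\tau\ge2s$ are those of $P_\tau$ and $Q_sS_{\tau-s}$ respectively.

Between times $s$ and $2s$, Brownian motion multiplies the determinant by an independent factor $e^{i\xi}$ with $\xi\sim N(0,s)$. At time $2s$ both determinants are therefore within $Ce^{-s/2}$ of the uniform law in total variation. Couple the two spectra at time $2s$ so that the determinants agree outside an event of probability $Ce^{-s/2}$. When they agree, we can choose lifts with $\sum_jx_j=\sum_jy_j$, because the relabelling $\theta\mapsto(\theta_2,\dots,\theta_n,\theta_1+2\pi)$ adds $2\pi$ to the sum. From then on, drive both processes by the same Brownian motions.

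Let $M_\tau(\theta)=\sup_{k\ge1}k^{-7}|p_k(\theta)-nm_k(\tau)|$. Call $\tau\in[2s,2s+1]$ good if $M_\tau(x(\tau))\le A$ and $M_\tau(y(\tau))\le A$. Bounding the supremum by a sum, Lemma \ref{lem:fluct} gives $\E M_\tau(x(\tau))\le Cs^2$, and \eqref{eq:second} gives $\int M_\tau q_\tau\le C$. By Markov's inequality and Corollary \ref{cor:duhamel}, each $\tau$ fails to be good with probability at most $Cs^2/A+Cse^{-s}$. By Fubini's theorem and Markov's inequality, there is an event $\Omega$ of probability at least $1-Cs^2e^{-s/2}$ on which the determinants agree and the good times have measure at least $\frac12$.

On $\Omega$, consider the nonincreasing function $\rho=D/A^2$. If $\rho(2s+1)\ge C_0$, then Lemma \ref{lem:dissipation} gives
\[ \frac d{d\tau}\rho^{-1/50}\ge\frac1{3200} \]
at every good time, and so $\rho(2s+1)^{-1/50}\ge1/6400$. In either case $D(2s+1)\le CA^2$. The bound $\mathcal E\ge D/2$ then gives
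\[ D(t-1)\le CA^2e^{-(t-2s)/2}=Ce^{-s}\qquad\text{on }\Omega . \]

The Ricci curvature of $U(n)$ is nonnegative, so the reverse Poincar\'e inequality $|\nabla S_1f|^2\le S_1(f^2)-(S_1f)^2$ holds \cite[Section 4.7]{bgl}. Thus $S_1f$ is $\frac12$-Lipschitz whenever $0\le f\le1$. The diagonal matrices with eigenangles $x$ and $y$ are at distance at most $\sqrt D$. Applying this to class functions $f$ at time $t-1$, we find
\[ \TV(P_t,Q_sS_{t-s})\le\mathbb P(\Omega^c)+Ce^{-s/2}\le Cs^2e^{-s/2}. \]
Together with Corollary \ref{cor:duhamel}, this gives $\TV(P_t,Q_t)\le Ct^2e^{-t/12}\le Ce^{-t/13}$.
\end{proof}

\subsection{Small Times}

From now on $U_0=I$. In this subsection $n\to\infty$ and $t=t_n\to0$. We fix $L\ge4$, on which constants may depend. Put
\[ \ell(u)=\log\frac{\sin(u/2)}{u/2},\qquad\Pi(\theta)=\prod_{j<l}(\theta_l-\theta_j),\qquad J(\theta)=\prod_{j<l}e^{\ell(\theta_l-\theta_j)} . \]
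By Weyl's formula, the eigenangles of a Haar matrix have density proportional to $\Pi^2J^2$. Let $P^\circ$ be the distribution on
\[ \mathcal B=\{-L\sqrt t\le\theta_1<\dots<\theta_n\le L\sqrt t\} \]
with density proportional to $\Pi^2Je^{-n|\theta|^2/(2t)}$. We identify it with a conjugation invariant law on $U(n)$. We now write $x=\theta/\sqrt t$, and $\mu$ for the empirical measure of $x$. The semicircle law on $[-2,2]$ is denoted by $\sigma$.

\begin{lemma}\label{lem:small}
We have $\TV(P_t,P^\circ)\to0$ and $P^\circ(\|x\|_\infty>3)\le Ce^{-cn}$ for large $n$. Under $P^\circ$, the measure $\mu$ converges weakly in probability to $\sigma$.
\end{lemma}
\begin{proof}
Let $\theta$ solve \eqref{eq:dyson} from $0$, and let $\zeta$ be the first time at which $\|\theta\|_\infty=\pi/2$. The drift in \eqref{eq:dyson} is
\[ \frac1n\sum_{l\ne j}\Big(\frac1{\theta_j-\theta_l}+\ell'(\theta_j-\theta_l)\Big). \]
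Let $\lambda$ solve the equation without $\ell'$, with the same noise and starting point. Its solution is unique and is distributed as the eigenvalue process of $H$ \cite[Section 4.3]{agz}. The difference $u=\theta-\lambda$ satisfies
\[ \dot u_j=-\frac1n\sum_{l\ne j}\frac{u_j-u_l}{(\theta_j-\theta_l)(\lambda_j-\lambda_l)}+\frac1n\sum_{l\ne j}\ell'(\theta_j-\theta_l). \]
The denominators are positive and $|\ell'|\le1$ on $[-\pi,\pi]$. Considering the largest and smallest $u_j$ gives $\|u(s)\|_\infty\le s$ for $s\le\zeta$. The standard tail bound for the norm of a Gaussian Hermitian matrix and L\'evy's maximal inequality give $\mathbb P(\sup_{s\le t}\|H(s)\|>\frac52\sqrt t)\le Ce^{-cn}$. Hence, for large $n$ and with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:box}
\zeta>t,\qquad\|\theta(t)\|_\infty\le3\sqrt t,\qquad\|\theta(t)-\lambda(t)\|_\infty\le t .
\end{equation}

The generator of $\lambda$ is $f\mapsto(2n\Pi)^{-1}\Delta_{\R^n}(\Pi f)$, and $\theta$ has the additional drift $n^{-1}\nabla\log J$, which is bounded before $\zeta$. The function $\Pi J=\prod_{j<l}2\sin\frac12(\theta_l-\theta_j)$ is a multiple of a determinant of exponentials, and it is an eigenfunction of $\Delta_{\R^n}$. By It\^o's formula, the Girsanov density on $\{\zeta>t\}$ is therefore a constant multiple of $J$ at the endpoint. So on $\{\zeta>t\}$ the vector $\theta(t)$ has density proportional to
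\[ \Pi^2Je^{-n|\theta|^2/(2t)}\,b(\theta), \]
where $b(\theta)$ is the probability that a Hermitian Brownian bridge from $0$ to $\mathrm{diag}(\theta)$ keeps its norm below $\pi/2$. This norm is at most $\|\theta\|_\infty+2\sup_{s\le t}\|H(s)\|$, so $b\to1$ uniformly on $\mathcal B$.

Thus $P^\circ$ agrees, up to a uniform factor $1+o(1)$, with the law of $\theta(t)$ restricted to $\{\zeta>t,\ \theta(t)\in\mathcal B\}$. The claims follow from \eqref{eq:box} and Wigner's theorem.
\end{proof}

Since $\ell$ is concave, the density of $x$ under $P^\circ$ is $e^{-n|x|^2/2}$ times a log-concave function. Gaussian concentration for such measures \cite{bgl} shows that, for Lipschitz $f:[-L,L]\to\R$,
\begin{equation}\label{eq:conc}
\E\exp\Big(\sum_jf(x_j)-\E\sum_jf(x_j)\Big)\le e^{\|f'\|_\infty^2/2}.
\end{equation}
Let $f_r$ be the monic Chebyshev polynomial defined by $f_r(2\cos a)=2\cos ra$.

\begin{lemma}\label{lem:cltsmall}
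Under $P^\circ$, any fixed finite collection of the statistics
\[ Y_r=r^{-1/2}\Big(\sum_jf_r(x_j)-\E\sum_jf_r(x_j)\Big),\qquad r\ge1, \]
converges in law to independent standard normal variables.
\end{lemma}
\begin{proof}
In the variable $x$, use $\Gamma(F,G)=n^{-1}\nabla F\cdot\nabla G$ and $\T G=n^{-1}\Delta_{\R^n}G+\Gamma(\log p^\circ,G)$, where $p^\circ$ is the density of $x$. For a polynomial $f$,
\begin{align*}
\T\sum_jf(x_j)={}&n\iint\frac{f'(a)-f'(b)}{a-b}\,\mu(da)\mu(db)-n\int af'(a)\,\mu(da)\\
&+\frac{\sqrt t}n\sum_{j,l}f'(x_j)\,\ell'\big(\sqrt t(x_j-x_l)\big).
\end{align*}
To justify \eqref{eq:ibp}, multiply $F$ by a Lipschitz function of $\|x\|_\infty$ which is $1$ on $[0,3]$ and $0$ at $L$. There are then no boundary terms, because $p^\circ$ vanishes where two coordinates coincide. By Lemma \ref{lem:small}, removing this factor costs $O(ne^{-cn})$.

The last term in the display has partial derivatives $O(t)$, so its variance is $O(t^2)$ by the same concentration property. In the first term write $\mu=\E\mu+(\mu-\E\mu)$. The kernel is a polynomial, so by \eqref{eq:conc} the quadratic part is $O(1/n)$ in $L^1$. In the linear part we may replace $\E\mu$ by $\sigma$, at a cost $o(1)$ in $L^1$. The polynomials $h_{r-1}=f_r'/r$ are the orthonormal polynomials of $\sigma$. With $h_{-1}=0$, they satisfy
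\[ \int\frac{h_{r-1}(a)-h_{r-1}(b)}{a-b}\,\sigma(db)=h_{r-2}(a),\qquad2h_{r-2}(a)-ah_{r-1}(a)=-f_r(a). \]
Hence $\T Y_r=-rY_r+c_n+o(1)$ in $L^1$ for some constants $c_n$. Taking $F=1$ in \eqref{eq:ibp} shows that $c_n\to0$. Finally $\Gamma(Y_r,Y_s)=\sqrt{rs}\int h_{r-1}h_{s-1}\,d\mu\to r\mathbf 1_{r=s}$ in $L^1$, and Lemma \ref{lem:stein} applies.
\end{proof}

\subsection{Applications of Theorem \ref{thm:main}}

We pass from the two normal limits to total variation by a standard likelihood ratio argument.

\begin{lemma}\label{lem:lecam}
Let $\mu_n,\nu_n$ be probability measures. Suppose that the part of $\nu_n$ that is absolutely continuous with respect to $\mu_n$ has density $\Lambda_n=c_ne^{s_nG_n+W_n}$, with constants $c_n,s_n>0$. Suppose also that, under $\mu_n$, $G_n\to N(0,1)$ in law and $W_n\to0$ in probability. Then
\[ \TV(\mu_n,\nu_n)\ge\erf(s_n/\sqrt8)-o(1). \]
Equality holds up to $o(1)$ if, in addition, $\E\Lambda_n\to1$ and $\E e^{2(s_nG_n+W_n)}$ is bounded.
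\end{lemma}
\begin{proof}
We have $1-\TV(\mu_n,\nu_n)=\E\min(1,\Lambda_n)$ and $\E\Lambda_n\le1$. Passing to a subsequence, let $s_n\to s\in[0,\infty]$.

If $s<\infty$, Fatou's lemma gives $\limsup c_n\le e^{-s^2/2}$. Under the additional hypotheses, $c_n\to e^{-s^2/2}$ by uniform integrability. Both claims follow from the identity $\E\min(1,e^{sG-s^2/2})=1-\erf(s/\sqrt8)$ for $G\sim N(0,1)$.

If $s=\infty$, absorb $W_n/s_n$ into $G_n$. For each $z$ we have $c_ne^{s_n(z+1)}\mu_n(G_n>z+1)\le1$, so $\Lambda_n\to0$ uniformly on $\{G_n\le z\}$. Hence $\E\min(1,\Lambda_n)\to0$.
\end{proof}

\begin{theorem}\label{thm:cascade}
Let $U_0=I$, fix $k\ge1$ and define $\gamma_k$ by \eqref{eq:gamma}. As $n\to\infty$,
\[ \sup_{t>0}\Big|\inf_{\kappa\in\R^k}\TV\big(P_t,VM(\kappa)\big)-\erf\big(\gamma_k(t)\,nt^ke^{-(k+1)t/2}\big)\Big|\longrightarrow0 . \]
\end{theorem}
\begin{proof}
It suffices to consider subsequences along which $t=t_n$ has a limit $t_*\in[0,\infty]$. Let $\kappa=\kappa(n)\in\R^k$ be arbitrary. Constants may now depend on $k$. Note that $\erf(a(1+o(1)))-\erf(a)\to0$ uniformly in $a\ge0$.

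\medskip\noindent\emph{Case 1: $0<t_*<\infty$.} We must show that $\TV(P_t,VM(\kappa))\to1$. Suppose instead that it stays below $1-\varepsilon$ along a subsequence. We may assume that $(n,\kappa)/(n+|\kappa|)$ converges to a nonzero vector $(\alpha_0,\alpha_1,\dots,\alpha_k)$.

Fix $r\ge1$, and let $\T$ be the Stein operator of $VM(\kappa)$. By \eqref{eq:ibp} and \eqref{eq:steinvm}, under $VM(\kappa)$,
\[ \E|\T p_r|^2=-\E\,\Gamma(\T p_r,p_{-r})\le r\sup|\nabla\T p_r|\le C_r(1+|\kappa|/n). \]
So $\T p_r/(n+|\kappa|)\to0$ in probability under $VM(\kappa)$. Under $P_t$, Lemma \ref{lem:fluct} gives $p_j/n\to m_j=m_j(t_*)$, so the same statistic converges in probability to a constant. As the distance is at most $1-\varepsilon$, this constant is $0$:
\[ \alpha_0\Big(m_r+\sum_{j=1}^{r-1}m_jm_{r-j}\Big)+\frac12\sum_{j=1}^kj\alpha_j(m_{r+j}-m_{r-j})=0 . \]
Multiply by $z^r$ and sum over $r\ge1$. With $\psi=\psi(t_*,z)$, we find that
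\[ \alpha_0(\psi+\psi^2)+\frac12\sum_{j=1}^kj\alpha_j(z^{-j}-z^j)\psi \]
is a Laurent polynomial in $z$. This is a nontrivial polynomial relation between $z$ and $\psi$. However, $\psi_I(w)=w/(1-w)$, so \eqref{eq:char} gives $z=\psi e^{t_*(1/2+\psi)}/(1+\psi)$ for all $\psi$ near $0$. Then $e^{t_*\psi}$ would be an algebraic function of $\psi$, which is false.

\medskip\noindent\emph{Case 2: $t_*=\infty$.} By Theorem \ref{thm:main} we may replace $P_t$ by $Q_t$. Set $\kappa_j=0$ for $j>k$. With $Z_j$ as in Lemma \ref{lem:cltlarge}, the density of $VM(\kappa)$ with respect to $Q_t$ is proportional to
\[ \exp\Big(\sum_{j\ge1}v_jZ_j\Big),\qquad v_j=\sqrt{\frac j2}\Big(\kappa_j-\frac{2nm_j}j\Big). \]
The coefficients $v_1,\dots,v_k$ can be chosen freely, and the others do not depend on $\kappa$. By \eqref{eq:lagrange}, $e^{jt/2}m_j(t)$ is a polynomial in $t$ with leading term $(-jt)^{j-1}/j!$. Therefore
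\[ |v_{k+1}|=(1+o(1))\sqrt8\,\gamma_k(t)\,nt^ke^{-(k+1)t/2}, \]
while $\sum_{j>k+1}|v_j|=o(|v_{k+1}|)$ by Lemma \ref{lem:flow}.

Put $s=(v_1^2+\dots+v_{k+1}^2)^{1/2}$. The $Z_j$ are uniformly bounded in $L^2$, so Lemma \ref{lem:cltlarge} shows that $s^{-1}\sum_jv_jZ_j\to N(0,1)$ in law. Since $s\ge|v_{k+1}|$, Lemma \ref{lem:lecam} gives the required lower bound.

For the upper bound we may assume that $v_{k+1}$ is bounded, and we choose $v_1=\dots=v_k=0$. By \eqref{eq:szego}, $\int\exp(2\sum_jv_jZ_j)q_t\le\exp(2\sum_jv_j^2)$. Hence equality holds in Lemma \ref{lem:lecam}.

\medskip\noindent\emph{Case 3: $t_*=0$.} By Lemma \ref{lem:small} we may replace $P_t$ by $P^\circ$, with $L$ to be chosen below. Put $V(\theta)=\sum_{j\le k}\kappa_j(1-\cos j\theta)$. On $\mathcal B$, the density of $VM(\kappa)$ with respect to $P^\circ$ is proportional to
\[ J(\theta)\exp\sum_j\Big(\frac{n\theta_j^2}{2t}-V(\theta_j)\Big). \]
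We linearise the pair interaction $J$, an idea used by G\"otze and Venker \cite{gv}. Let $\bar\nu$ be the mean empirical measure of $\theta$ under $P^\circ$, which is even. Put $\xi=\sum_j\boldsymbol\delta_{\theta_j}-n\bar\nu$, where $\boldsymbol\delta$ denotes a point mass. Then
\[ \log J=\mathrm{const}+n\sum_j(\ell*\bar\nu)(\theta_j)+W,\qquad W=\frac12\iint\ell(a-b)\,\xi(da)\xi(db). \]
On $[-2,2]$ write $\ell(u)=\int\phi(\omega)e^{i\omega u}d\omega$ with a Schwartz function $\phi$. Then $|W|\le\frac12\int|\phi(\omega)||\hat\xi(\omega)|^2d\omega$, where $\hat\xi(\omega)=\int e^{i\omega a}\xi(da)$. By \eqref{eq:conc}, $\E\exp(c|\hat\xi(\omega)|^2/(\omega^2t))\le2$. Jensen's inequality with weight proportional to $\omega^2|\phi(\omega)|$ gives
\begin{equation}\label{eq:W}
\E e^{c|W|/t}\le2 .
\end{equation}
The density is thus proportional to $\exp(W+\sum_jg(\theta_j))$, where $g=n\theta^2/(2t)+n\,\ell*\bar\nu-V$ and $W\to0$ in probability.

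Put $y=2\sin(\theta/2)$. As $\kappa$ varies, $V$ ranges over all real polynomials in $y^2$ of degree at most $k$ without constant term. The function $\ell*\bar\nu$ is even, analytic and uniformly bounded on the complex disc $|y|\le1$. By the power series of $\arcsin^2$ and Cauchy's estimate,
\[ \frac{\theta^2}2+t\,(\ell*\bar\nu)(\theta)=\mathrm{const}+\sum_{j\ge1}b_jy^{2j},\qquad b_j=\beta_j+O(t),\qquad\beta_j=\frac1{j^2\binom{2j}j}, \]
uniformly in $j$. With $\hat y=y/\sqrt t$, it follows that
\[ g=\mathrm{const}+\sum_{j=1}^{k+1}a_j\hat y^{2j}+n\sum_{j>k+1}b_jt^{j-1}\hat y^{2j}, \]
where $a_1,\dots,a_k$ can be chosen freely and $a_{k+1}=nt^kb_{k+1}$. Up to a constant, rewrite the first sum as $\sum_{j=1}^{k+1}v_jf_{2j}(\hat y)/\sqrt{2j}$. Again $v_1,\dots,v_k$ are free, and
\[ v_{k+1}=\sqrt{2k+2}\,nt^kb_{k+1}=(1+o(1))\sqrt8\,\gamma_k(t)\,nt^ke^{-(k+1)t/2}. \]

Put $s=(v_1^2+\dots+v_{k+1}^2)^{1/2}\ge v_{k+1}$. As a function of $x\in[-L,L]$, we have $\hat y=x+O(t)$ in $C^1$. The sum over $j>k+1$ has derivative $O(nt^{k+1})=O(ts)$. By \eqref{eq:conc},
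\[ G:=\frac1s\Big(\sum_jg(\theta_j)-\E\sum_jg(\theta_j)\Big)=\frac1s\sum_{j=1}^{k+1}v_jY_{2j}+O(t)\quad\text{in }L^2. \]
So $G\to N(0,1)$ in law by Lemma \ref{lem:cltsmall}, and Lemma \ref{lem:lecam} gives the required lower bound.

For the upper bound we may assume that $nt^k$ is bounded. We show that equality holds in Lemma \ref{lem:lecam} whenever $s=O(nt^k)$, and in particular when $v_1=\dots=v_k=0$. The exponential moment condition follows from \eqref{eq:conc}, \eqref{eq:W} and the Cauchy--Schwarz inequality. It remains to show that $\mathcal B$ has probability tending to $1$ under $VM(\kappa)$.

Since $a_j=O(nt^k)$, we have $V=(n/t)\sum_{j\le k}(\beta_j+O(t))y^{2j}$. As every $\beta_j$ is positive, for small $t$ this gives $cnx^2\le V\le Cnx^2$ on $|\theta|\le\pi$, with constants depending only on $k$. Label the eigenangles in $[-\pi,\pi]$ at random and condition on all but $\theta_1$. The density of $x_1$ is proportional to
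\[ h(x_1)^2e^{-V(\theta_1)}\prod_{l\ge2}e^{2\ell(\theta_1-\theta_l)} \]
for a real polynomial $h$ of degree $n-1$. The product is at most $1$ everywhere, and it is at least $C^{-n}$ when $|x_1|\le1$. Expanding $h$ in Legendre polynomials gives $h(a)^2\le C^na^{2n}\int_{-1}^1h^2$ for $|a|\ge1$. Therefore
\[ \mathbb P(|x_1|>L)\le C^n\int_L^\infty a^{2n}e^{-cna^2}\,da\le e^{-n}, \]
if $L$ is large enough in terms of $k$. A union bound over the $n$ eigenangles completes the proof.
\end{proof}

\begin{corollary}\label{cor:kappa}
Let $U_0=I$, $\kappa_n>0$ and $\omega_n=\min\{n^2/\kappa_n,\ \kappa_n^2(\log n)/n\}$. Then $\inf_{t>0}\TV(P_t,VM(\kappa_n))$ tends to $0$ if $\omega_n\to0$, and to $1$ if $\omega_n\to\infty$.
\end{corollary}
\begin{proof}
We use the preceding proof with $k=1$ and $\kappa=\kappa_n$, and pass to subsequences freely. In Case 2 we have $v_1=(\kappa-2ne^{-t/2})/\sqrt2$ and $|v_2|\sim nte^{-t}$. In Case 3 we have $a_1=(n-\kappa t)/2+O(nt)$ and $a_2\sim nt/24$, and $s$ is comparable to $|a_1|+|a_2|$.

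If $n^2/\kappa\to0$, take $t=n/\kappa$. Then $s=O(nt)\to0$. If $\kappa^2(\log n)/n\to0$, take $t=2\log(2n/\kappa)$. Then $v_1=0$ and $s\sim\kappa^2\log(2n/\kappa)/(2n)\to0$. In both cases equality holds in Lemma \ref{lem:lecam}, so the distance tends to $0$.

Conversely, suppose that $\TV(P_t,VM(\kappa))\le1-\varepsilon$ along a subsequence, for some $t=t_n$. Case 1 is excluded, and $s$ is bounded by Lemma \ref{lem:lecam}. If $t\to0$, then $nt=O(1)$ and $\kappa t=n+O(1)$, so $n^2/\kappa=O(1)$. If $t\to\infty$, then $nte^{-t}=O(1)$. This forces $t\ge\log n$ eventually, and hence $ne^{-t}=O(1/\log n)$. Since $\kappa=2ne^{-t/2}+O(1)$, we get $\kappa^2=O(n/\log n)$. In either case $\omega_n$ is bounded along the subsequence.
\end{proof}

\section{Discussion}

On the circle the von Mises distribution is numerically close to the wrapped normal at every concentration. Corollary \ref{cor:kappa} shows that this does not survive in large rank. Throughout the range $\sqrt{n/\log n}\ll\kappa\ll n^2$, a single matrix distinguishes $VM(\kappa)$ from Brownian motion started at the identity and run for any given time, with error probabilities tending to $0$. Theorem \ref{thm:cascade} shows how far each additional harmonic narrows this range. Theorem \ref{thm:main} shows that the full series is accurate as soon as $t$ is large.

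Our results have some limitations. We have not optimised the exponent $1/13$, and the constant $C$ produced by the proof is too large for numerical use. Theorem \ref{thm:cascade} is for fixed $k$ and comes without a rate in $n$. It concerns isotropic densities, so it does not cover matrix Fisher distributions with a general parameter matrix.

Two further problems seem natural. The first is to find the limit of $\TV(P_t,Q_t)$ as $n\to\infty$ at a fixed time. Proposition \ref{prop:identity} suggests that the correction to $Q_t$ involves a quadratic form in the $\delta_k$, and the proof of Theorem \ref{thm:main} suggests that it also involves the determinant. The second is to treat $SO(n)$ and the Stiefel manifolds. The eigenangles on $SO(n)$ satisfy an equation similar to \eqref{eq:dyson}, but both the exact identity and Szeg\H{o}'s inequality would need to be modified.

\end{document}
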